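# A coordinate-free characterization of Bregman distances by the cuts of the hybrid projection method in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Keywords** Hybrid projection method; Generalized projection; Quasi-nonexpansive mapping; Bregman distance; Line space

**Abstract** We study which spaces and distances admit the projection lemma on which hybrid methods rest. Let $D$ be a continuous divergence with compact balls on a connected topological manifold of dimension at least three, and suppose that farthest points in balls are unique. We prove that every cut $\{z: D(z,y)\le D(z,x)\}$ is the fixed point set of a strictly quasi-nonexpansive mapping if and only if the manifold has global convex coordinates in which $D$ has the cuts of a Bregman distance. No linear structure, geodesics, differentiability or triangle inequality is assumed. If such a $D$ is symmetric, it is an increasing function of the Euclidean or the hyperbolic distance. A version with four intrinsic hypotheses covers infinite-dimensional spaces. An example shows that uniqueness of farthest points cannot be omitted.

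**Mathematics Subject Classification:** 47H09; 47J25; 52A01; 53C70

## 1. Introduction

Hybrid methods approximate a fixed point by discarding, at each step, a region that cannot contain one [1–3]. Let $E$ be a uniformly convex and uniformly smooth Banach space with duality mapping $J$, and let
$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2$$
be Alber's functional [4]. If $S$ is relatively quasi-nonexpansive and $y=Sx$, then all fixed points of $S$ lie in the *cut* $\{z:\phi(z,y)\le\phi(z,x)\}$. The method projects the initial point onto an intersection $K$ of such sets. Its analysis rests on the projection lemma
$$\phi(z,\Pi_Kw)+\phi(\Pi_Kw,w)\le\phi(z,w),\qquad z\in K. \tag{1.1}$$

The functional $\phi$ has been replaced by general Bregman distances [5,6]. Zhang, Su and Cheng [7] replaced it by $G(z,Jx)=\phi(z,x)+2\rho f(z)$ and used the generalized $f$-projection of [8]. In their argument $f(z)$ cancels from every cut, so $G$ has the same cuts and the same quasi-nonexpansive mappings as $\phi$. This raises the question of how far the functional, and the space with it, can really be changed.

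Inequality (1.1) has a consequence that makes sense on any set carrying a distance-like function:

**(F)** Every cut is the fixed point set of a strictly quasi-nonexpansive mapping.

We show that this consequence brings back the linear setting. Consider a continuous divergence with compact balls on a connected topological manifold of dimension at least three, and assume that it is rotund (the analogue of strict convexity of a norm). Then (F) holds exactly when the manifold is an open convex set in suitable coordinates and the cuts are those of a Bregman distance (Theorem 3.2). If the divergence is also symmetric, only Euclidean and hyperbolic space remain (Theorem 3.3). Both results come from Theorem 3.1, which allows infinite dimension and includes the setting of [7]. As an application, a Hadamard manifold of dimension at least three carries a divergence with compact balls and geodesically convex cuts only if its curvature is constant (Corollary 3.4).

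The closest classical result is Busemann's theorem that a G-space of dimension at least two with flat bisectors has constant curvature [12, §47]. It assumes a geodesic metric. The theorems of Kakutani [9] and Phelps [10] on contractive projections assume a norm. Related obstructions to convexity on Hadamard manifolds appear in [13]. Bregman bisectors are known to be flat [14], and Bregman distances have been characterized by axioms for projection rules on a given convex set [15] and by numerical identities [16,17]. In particular, Heskes [17] obtains them, after a change of variables, from a bias–variance identity. Wong [18] classifies, locally, the smooth dually projectively flat structures of constant curvature. Our hypotheses involve only a topology and comparisons $D(z,y)\le D(z,x)$.

The proof uses several existing ideas. The hulls below are analogous to the sets of minimal points of Beauzamy and Maurey [11]. Lemma 2.6 is a KKM argument of the kind used in abstract convexity [19]. Step 2 of Lemma 2.10 is a Desargues-type argument like that of Gilboa and Schmeidler [20]. Coordinates are supplied by the embedding theorem of Cantwell and Kay [21].

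We do not settle dimension two. Also, the results concern the projection lemma, and do not exclude convergent methods based on other principles.

## 2. Preliminaries and lemmas

Throughout, $X$ is a metrizable space with more than one point. Only its topology is used.

**Definition 2.1.** A *divergence* is a continuous function $D:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. Put $D_z=D(z,\cdot)$. We say that $y$ is *closer than $x$ to $z$* if $D_z(y)<D_z(x)$. The *ball* and the *sphere* with centre $z$ through $y$ are $\{x:D_z(x)\le D_z(y)\}$ and $\{x:D_z(x)=D_z(y)\}$. The *cuts* and *bisectors* are
$$C(y,x)=\{z:D_z(y)\le D_z(x)\},\qquad H(x,y)=C(x,y)\cap C(y,x)\quad(x\ne y).$$

Two such functions are *equivalent* if they give the same set $C(y,x)$ for every pair $x,y$. We call $D$ *rotund* if, for $p\ne m$, the function $D_p$ has at most one maximum point on each ball with centre $m$. A mapping $T:X\to X$ with nonempty fixed point set $F(T)$ is *strictly quasi-nonexpansive* if $D_z(Tw)<D_z(w)$ for all $z\in F(T)$ and $w\notin F(T)$.

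**Definition 2.2.** The *hull* $\langle Z\rangle$ of a nonempty finite set $Z$ is the intersection of all cuts containing $Z$. We consider the following conditions.

- **(H1)** Each hull $\langle Z\rangle$ is compact, and for each $w\notin\langle Z\rangle$ some point of $\langle Z\rangle$ is closer than $w$ to every $z\in Z$.
- **(H2)** For each $p$, the function $D_p$ has no local minimum other than $p$.
- **(H3)** If $p\ne m$ and $y\ne m$, the sphere with centre $m$ through $y$ contains exactly one point $q$ with $m\in\langle p,q\rangle$.
- **(H4)** Some bisector contains three points, none of which lies in the hull of the other two.

For every divergence, $Z'\subset\langle Z\rangle$ implies $\langle Z'\rangle\subset\langle Z\rangle$. Moreover,
$$w\in\langle Z\rangle,\ v\ne w\quad\Longrightarrow\quad D_z(w)<D_z(v)\ \text{ for some } z\in Z, \tag{2.1}$$
since otherwise $C(v,w)$ would contain $Z$ but not $w$. In particular $\langle p\rangle=\{p\}$. Also,
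$$m\in\langle p,q\rangle,\ D_m(v)<D_m(q)\quad\Longrightarrow\quad D_p(v)<D_p(q), \tag{2.2}$$
since $C(q,v)$ contains $q$ but not $m$, and so cannot contain $p$.

A *line space* is a set with a family of linearly ordered subsets, called lines, such that:

1. each line is order isomorphic to $\mathbb R$;
2. any two distinct points lie on exactly one line;
3. if $a,b,c$ are not collinear, $x\in(a,b)$ and $y\in(x,c)$, then $y\in(b,z)$ for some $z\in(a,c)$.

A *flat* is a set containing the line through any two of its points. A convex subset of a real vector space is *algebraically open* if it meets every line in an open interval, possibly empty.

**Lemma 2.3** [21]. *Suppose that a line space has dimension at least three, that is, some proper flat contains three noncollinear points. Then there is a bijection onto an algebraically open convex subset of a real vector space that carries its segments onto the ordinary segments.*

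**Lemma 2.4** (Blaschke; see [22, Chapter 12]). *A convex body in $\mathbb R^n$, $n\ge3$, is an ellipsoid if each of its shadow boundaries under parallel illumination lies in a hyperplane.*

Let $\Omega$ be algebraically open and convex. A *ray* from $z$ means the part in $\Omega$ of a half-line from $z$. For a strictly convex, Gâteaux differentiable $h:\Omega\to\mathbb R$, put
$$L_x(z)=h(x)+h'(x)(z-x),\qquad D_h(z,x)=h(z)-L_x(z).$$

**Lemma 2.5** [5]. *The difference $D_h(z,x)-D_h(z,y)=(L_y-L_x)(z)$ is affine in $z$, and $D_h(z,\cdot)$ increases strictly on rays from $z$. If $K\subset\Omega$ is finite-dimensional, compact and convex, and $w'$ minimizes $D_h(\cdot,w)$ on $K$, then*
$$D_h(z,w')+D_h(w',w)\le D_h(z,w),\qquad z\in K.$$

We also use the KKM lemma, Brouwer's fixed point theorem, the surjectivity of continuous odd self-maps of a sphere, and invariance of domain. By the last of these, an embedding of a $k$-sphere into a $k$-sphere is onto.

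**Lemma 2.6.** *Let $Z=\{z_0,\dots,z_k\}$, and let $\Delta$ be the standard $k$-simplex with faces $\Delta_I$. Suppose that $\pi:\Delta\to X$ is continuous and $\pi(\Delta_I)\subset\langle z_i:i\in I\rangle$ for every nonempty $I$. Then $\langle Z\rangle=\pi(\Delta)$, and (H1) holds for $Z$.*

**Proof.** Let $w\notin\pi(\Delta)$. By (2.1) and compactness, there is $\varepsilon>0$ such that the closed sets
$$F_i=\{t:D_{z_i}(\pi(t))\le D_{z_i}(w)-\varepsilon\}$$
satisfy $\Delta_I\subset\bigcup_{i\in I}F_i$ for every $I$. The KKM lemma gives $t\in\bigcap_iF_i$. Thus $\pi(t)$ is closer than $w$ to all of $Z$, and (2.1) gives $w\notin\langle Z\rangle$. □

We now construct segments and lines from $D$. Write $[p,q]=\langle p,q\rangle$, with round brackets to omit endpoints.

**Lemma 2.7.** *Assume (H1) and (H2).*

(i) *For $p\ne q$, the function $D_p$ maps $[p,q]$ homeomorphically onto $[0,D_p(q)]$. If $u,v\in[p,q]$, then $[u,v]$ is the subarc between them.*

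(ii) *The relation $w\in[p,q]$ is closed in $(w,p,q)$. Hence the point $\gamma(p,q,t)\in[p,q]$ at which $D_p=tD_p(q)$, $0\le t\le1$, depends continuously on $(p,q,t)$ as long as it stays in a compact set.*

(iii) *For every nonempty finite $Z$ and every $c\in X$, we have $\langle Z\cup\{c\}\rangle=\bigcup_{e\in\langle Z\rangle}[c,e]$.*

**Proof.** (i) By (2.1), $D_p$ is injective on $[p,q]$, and $D_q$ is a strictly decreasing function of $D_p$ there. So $D_p([p,q])$ is a compact subset of $[0,D_p(q)]$ containing both endpoints.

Suppose it has a gap $(D_p(u),D_p(v))$ with $u,v\in[p,q]$. By (H2), some $v'$ near $v$ satisfies $D_p(v')<D_p(v)$ and $D_q(v')<D_q(u)$. By (H1), we may take $v'\in[p,q]$. Then $D_p(v')$ lies in the gap, a contradiction. Finally, for distinct $u,v\in[p,q]$, the set $[u,v]$ is an arc in $[p,q]$ with endpoints $u,v$.

(ii) By (H1) and (2.1), $w\notin[p,q]$ exactly when some point is closer than $w$ to both $p$ and $q$. This is an open condition. Therefore $\gamma$ has a closed graph.

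(iii) Enumerate the points as $z_0,\dots,z_k=c$. Define $\pi_0=z_0$ and, recursively,
$$\pi_j(t_0,\dots,t_j)=\gamma\Big(z_j,\ \pi_{j-1}\Big(\frac{t_0}{1-t_j},\dots,\frac{t_{j-1}}{1-t_j}\Big),\ 1-t_j\Big),$$
with value $z_j$ when $t_j=1$. All values lie in one compact hull, so these maps are continuous. They map faces into the corresponding hulls. Lemma 2.6 applies. □

**Lemma 2.8.** *Assume (H1)–(H3). Then $X$ is a line space whose segments are the sets $[p,q]$.*

**Proof.** For $p\ne m$, put $R(p,m)=\{q\ne m:m\in[p,q]\}$. By (H3), $D_m$ maps $R(p,m)$ bijectively onto $D_m(X)\setminus\{0\}$. If $q\in R(p,m)$, then $(m,q]\subset R(p,m)$. Hence these arcs are nested.

If $p'\in[p,m)$, then $R(p,m)\subset R(p',m)$, and the bijection forces equality. It follows that
$$b\in(a,c),\ c\in(b,d)\quad\Longrightarrow\quad b,c\in(a,d). \tag{2.3}$$

Let $\ell(p,m)$ be the union of all segments containing $p$ and $m$. It equals $R(m,p)\cup[p,m]\cup R(p,m)$. By nestedness and (2.3), any two of these segments lie in a third. Consequently $\ell(a,d)=\ell(p,m)$ whenever $p,m\in[a,d]$. Any distinct $u,v\in\ell(p,m)$ lie in such a segment, so $\ell(u,v)=\ell(p,m)$.

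The orders of the arcs give an order on $\ell(p,m)$. If $q\in R(p,m)$, then $R(m,q)$ is nonempty and contained in $R(p,m)$. Thus $R(p,m)$ has no last point, and $D_m$ identifies it with an open interval. So each line is order isomorphic to $\mathbb R$.

Finally, let $a,b,c,x,y$ be as in the third axiom. Then $y\in\langle a,b,c\rangle$, and Lemma 2.7(iii) gives $z\in[a,c]$ with $y\in[b,z]$. The point $y$ lies on none of the lines $ab$, $bc$, $ac$. Hence $z\in(a,c)$ and $y\in(b,z)$. □

**Lemma 2.9.** *Assume (H1)–(H3), and suppose that $X$ is not a line. Then every bisector is a flat.*

**Proof.** First we show that, if $p,m,x$ are not collinear, there are points $x'$ arbitrarily near $x$ with
$$D_m(x')<D_m(x),\qquad D_p(x')>D_p(x). \tag{2.4}$$
Choose $p'$ with $x\in(p,p')$, and let $u\in(x,m)$. Lemma 2.7(iii) gives $\langle p',m,u\rangle=\bigcup_{e\in[m,u]}[p',e]$. This set misses $x$, because the lines $px$ and $xm$ meet only at $x$. By (H1), some $x_u$ in the compact set $\langle p',m,x\rangle$ is closer than $x$ to each of $p',m,u$.

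As $u\to x$, we have $D(u,x_u)<D(u,x)\to0$, and so $x_u\to x$. Since $x\in[p,p']$, (2.1) gives $D_p(x_u)>D_p(x)$. This proves (2.4).

A bisector $H(x,y)$ contains the segment between any two of its points. Suppose that $m\in(p,q)$ and $p,m\in H(x,y)$, but $q\notin H(x,y)$. We may assume $D_q(y)<D_q(x)$.

If $x\notin\ell(p,m)$, take $x'$ as in (2.4), so near $x$ that $D_q(y)<D_q(x')$. Then $C(y,x')$ contains $p$ and $q$ but not $m$, which is impossible. If $y\notin\ell(p,m)$, apply (2.4) at $y$ with $p$ and $m$ interchanged. This gives a cut $C(y',x)$ with the same impossible property.

It remains to treat $x,y\in\ell(p,m)$. By Lemma 2.7(i), both $p$ and $m$ lie between $x$ and $y$. Write $\{x,y\}=\{u,v\}$ so that the order on the line is $u,p,m,v$. By (H3), there is $w\notin\ell(p,m)$ with $D_m(w)=D_m(v)$. Take $w'$ as in (2.4). Then $D_m(w')<D_m(v)$, and (2.2) gives
$$D_p(w)<D_p(w')<D_p(v)=D_p(u).$$
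Since $p\in[m,u]$, a second use of (2.2) gives $D_m(w)<D_m(u)=D_m(v)$, a contradiction. □

**Lemma 2.10.** *Let $\Omega$ be an algebraically open convex set of dimension at least three. Let $D:\Omega\times\Omega\to[0,\infty)$ vanish exactly on the diagonal and be continuous on finite-dimensional sections. Suppose that all bisectors are flats, and that each $D_z$ increases strictly on the rays from $z$, with the same range on all of them.*

*Then $D$ is equivalent to $D_h$ for a strictly convex, Gâteaux differentiable $h$. Moreover, $D_h(z,\cdot)$ is unbounded on every ray from $z$.*

**Proof.** Until Step 5, let $\Omega\subset\mathbb R^n$ be open, with $n\ge3$. Spheres of positive radius are then star-shaped topological $(n-1)$-spheres. A flat is an affine section of $\Omega$, and $H(x,y)$ separates $x$ from $y$. So $H(x,y)$ is a hyperplane section.

Let $\mathcal A$ be the space of affine functions on $\mathbb R^n$. Let $a_{xy}\in\mathcal A$ have unit gradient and the same sign on $\Omega$ as $z\mapsto D_z(x)-D_z(y)$. It depends continuously on the distinct points $x,y$, since every limit has the required signs. Put $\Lambda_{xy}=\mathbb Ra_{xy}$. Call three distinct points a *good triple* if their three lines $\Lambda$ lie in a plane of $\mathcal A$.

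*Step 1. Three observations.*

(a) The three lines of any triple are distinct. Indeed, if two bisectors of the triple coincided, the third would coincide with them. One hyperplane would then strictly separate each pair of the three points, which is impossible.

(b) A triple $x,y,w$ on a sphere is good. The distinct hyperplanes $H(x,y)$ and $H(x,w)$ meet at its centre. So $a_{yw}$ vanishes on a relatively open part of their intersection, and lies in $\Lambda_{xy}+\Lambda_{xw}$.

(c) Let $p,q,o$ be noncollinear, and let $S$ be the sphere with centre $p$ through $o$. The line $pq$ meets $S$ in two points $u$. For each of them, $a_{ou}$ vanishes at $p$ and is positive at $u$. Hence $a_{ou}(q)$ takes both signs. Thus $D_q-D_q(o)$ changes sign on $S$, and therefore has infinitely many zeros $v\in S$. For each such $v\ne o$, the bisector $H(o,v)$ contains the line $pq$.

*Step 2. Representations.* A *representation* of $W\subset\Omega$ is a map $L:W\to\mathcal A$ such that $L_y-L_x$ is a positive multiple of $a_{xy}$ for all distinct $x,y\in W$. By (a), two values $L_x,L_y$ determine every other value:
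$$\{L_w\}=(L_x+\Lambda_{xw})\cap(L_y+\Lambda_{yw}). \tag{2.5}$$
So representations are continuous, and are unique up to $L\mapsto cL+b$ with $c>0$ and $b\in\mathcal A$.

We claim that $W$ has a representation if all its triples are good and its lines $\Lambda_{xy}$ span a space of dimension at least three. Fix $o\in W$. For distinct $x,y\in W\setminus\{o\}$, let $\tau_{yx}:\Lambda_{ox}\to\Lambda_{oy}$ be the projection along $\Lambda_{xy}$. Then $\tau_{xy}=\tau_{yx}^{-1}$. Put $\tau_{xx}=\mathrm{id}$.

Suppose that $\Lambda_{ox},\Lambda_{oy},\Lambda_{ow}$ are independent. For $a\in\Lambda_{ox}$,
$$\tau_{wy}\tau_{yx}a-a\in(\Lambda_{xy}+\Lambda_{yw})\cap(\Lambda_{ox}+\Lambda_{ow})=\Lambda_{xw},$$
because the two planes are distinct and both contain $\Lambda_{xw}$. Thus $\tau_{wy}\tau_{yx}=\tau_{wx}$. If the three lines are distinct but coplanar, choose $v\in W$ with $\Lambda_{ov}$ outside their plane. Factoring each map through $\Lambda_{ov}$ gives the same identity.

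Now choose $x_1\ne o$ in $W$, and put $L_o=0$ and $L_x=\tau_{xx_1}a_{ox_1}$. Then $L_y-L_x=c_{xy}a_{xy}$ with $c_{xy}=c_{yx}\ne0$. Evaluate
$$c_{xy}a_{xy}+c_{yw}a_{yw}+c_{wx}a_{wx}=0$$
at a point of $H(x,y)\setminus H(y,w)$. There $a_{yw}$ and $a_{wx}$ have opposite signs, so $c_{yw}$ and $c_{wx}$ have the same sign. All the coefficients therefore have the sign of $c_{ox_1}=1$. This proves the claim.

*Step 3. Every point $o$ has a neighbourhood with a representation.* First, all triples sufficiently near $o$ are good. Otherwise, take triples $x_k,y_k,w_k\to o$ that are not good. We may assume that $a_{x_ky_k}$, $a_{y_kw_k}$, $a_{w_kx_k}$ converge to nonconstant affine functions $b_1,b_2,b_3$ vanishing at $o$.

Choose a line $M$ that misses $o$ and crosses each hyperplane $\{b_i=0\}$ transversally at a point of $\Omega$. By (c), there are distinct $v,v'\ne o$ such that $a_{ov}$ and $a_{ov'}$ vanish on $M$. The functions $a_{ov},a_{ov'},b_1$ are independent and have a common zero in $\Omega$. Their gradients are therefore independent, so both properties persist for $a_{x_kv},a_{x_kv'},a_{x_ky_k}$ when $k$ is large.

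Hence $\{x_k,y_k,v,v'\}$ lies on a sphere, and has a representation by (b) and Step 2. The same holds for $\{y_k,w_k,v,v'\}$ and $\{w_k,x_k,v,v'\}$. Normalize the three representations to agree at $v$ and $v'$. By (2.5), they agree on their overlaps. So $x_k,y_k,w_k$ is good, a contradiction.

Next, the lines $\Lambda_{xy}$ of a nonempty open set $W$ cannot lie in one plane. For each $z\in W$, a small sphere with centre $z$ supplies two independent functions $a_{xy},a_{xw}$ vanishing at $z$. All functions of that plane would thus vanish on $W$. Step 2 now applies near $o$.

*Step 4. There is a representation of $\Omega$.* By uniqueness, local representations continue uniquely along paths. Since $\Omega$ is simply connected, there is $L:\Omega\to\mathcal A$ that is a representation near every point.

Fix $z$. Locally, $x\mapsto-L_x(z)$ orders points in the same way as $D_z$. It is therefore constant on each sphere with centre $z$, since these spheres are connected. It also increases strictly on rays from $z$. Hence it is a strictly increasing function of $D_z$, and $L$ represents all of $\Omega$.

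*Step 5. Construction of $h$.* In arbitrary dimension, fix distinct $x_0,x_1\in\Omega$. On each finite-dimensional section of dimension at least three containing them, normalize the representation by $L_{x_0}=0$ and $L_{x_1}(x_1)=1$. By uniqueness, these representations are compatible. They define affine functions $L_x$ on the whole space.

Put $h(z)=L_z(z)$. Since $h(z)>L_x(z)$ for $x\ne z$, the function $h$ is strictly convex and $L_x$ supports it at $x$. On each finite-dimensional section this selection of subgradients is continuous, so $h$ is differentiable there. Thus $D_h(z,x)=h(z)-L_x(z)$, which is equivalent to $D$.

Finally, $D_h(z,\cdot)$ has the same supremum $r_z$ on every ray from $z$. Suppose $r_z<\infty$, and choose $u\ne0$ with $z\pm u\in\Omega$. The bounds $L_x(z)\ge h(z)-r_z$ and $L_x(z\pm u)\le h(z\pm u)$ show that $h'(x)u$ is bounded. So
$$D_h(z+u,x)-D_h(z,x)=h(z+u)-h(z)-h'(x)u$$
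is bounded. It has the same limit $r_{z+u}-r_z$ at both ends of the line through $z$ and $z+u$. But $h'(x)u$ is strictly monotone on that line, a contradiction. □

## 3. Main results

**Theorem 3.1.** *A divergence $D$ on $X$ satisfies (H1)–(H4) if and only if $X$ can be identified with an algebraically open convex set $\Omega$ of dimension at least three, possibly infinite, so that:*

(i) *the topology of $X$ is the Euclidean topology on every polytope in $\Omega$;*

(ii) *$D$ is equivalent to $D_h$, where $h$ is strictly convex and Gâteaux differentiable, and $D_h(z,\cdot)$ is unbounded on every ray from $z$.*

*In this case $\langle Z\rangle$ is the convex hull of $Z$.*

**Proof.** Assume (H1)–(H4). By Lemma 2.8, $X$ is a line space. By (H4) and Lemma 2.9, some proper flat contains three noncollinear points. Lemma 2.3 identifies $X$ with a set $\Omega$ as stated. Lemma 2.7(iii) shows that hulls are convex hulls.

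Let $P\subset\Omega$ be a polytope. It is compact in $X$. Its intersection with any closed half-space is empty or a polytope, and so is closed in $X$. The identity from $P$ with the topology of $X$ to $P$ with the Euclidean topology is therefore continuous, hence a homeomorphism. This proves (i), and shows that $D$ is continuous on finite-dimensional sections. Lemmas 2.7(i) and 2.9, together with (H3), give the other hypotheses of Lemma 2.10. This proves (ii).

Conversely, assume (i) and (ii). Cuts are convex, so $\operatorname{co}Z\subset\langle Z\rangle$. For $w\notin\operatorname{co}Z$, Lemma 2.5 gives $w'\in\operatorname{co}Z$ closer than $w$ to all of $Z$. Hence $\langle Z\rangle=\operatorname{co}Z$, and (H1) holds. Strict increase and unboundedness on rays give (H2) and (H3). Bisectors are hyperplane sections, which gives (H4). □

On a manifold with compact balls, all four conditions follow from (F) and rotundity.

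**Theorem 3.2.** *Let $X$ be a connected topological manifold without boundary, of dimension $n\ge3$. Let $D$ be a divergence on $X$ with compact balls. The following statements are equivalent.*

(i) *$D$ is rotund, and every cut is the fixed point set of a strictly quasi-nonexpansive mapping.*

(ii) *There is a homeomorphism of $X$ onto an open convex set $\Omega\subset\mathbb R^n$ under which $D$ is equivalent to $D_h$, for a strictly convex $h\in C^1(\Omega)$.*

**Proof.** Assume (i). We shall use that a sphere $\{D_m=r\}$ with $0<r<\sup D_m$ separates $X$, and is therefore infinite.

First, we verify (H1). The set $\langle Z\rangle$ is closed. By (2.1), it is covered by the balls with centres in $Z$ through any one fixed point, so it is compact. If $w\notin\langle Z\rangle$, some cut contains $Z$ but not $w$. By (F), some point is then closer than $w$ to all of $Z$. Hence
$$v\longmapsto\max_{z\in Z}\big(D_z(v)-D_z(w)\big)$$
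has a negative minimum, which is attained because balls are compact. No point is closer than a minimizer to all of $Z$. By what we have just shown, a minimizer lies in $\langle Z\rangle$.

Second, we verify (H2). Suppose that $w\ne p$ is a local minimum of $D_p$. Then $w\in\langle p,u\rangle$ for all $u$ near $w$. Otherwise, (H1) would give $u_k\to w$ and $w_k$ with
$$D_p(w_k)<D_p(w),\qquad D(u_k,w_k)<D(u_k,w)\to0.$$
The $w_k$ lie in a compact ball, so they would converge to $w$, contradicting local minimality.

By (2.2), for all $u$ near $w$, the inequality $D_w(v)<D_w(u)$ implies $D_p(v)<D_p(u)$. For small $r>0$, consider the interval between the minimum and maximum of $D_p$ on $\{D_w=r\}$. These intervals are pairwise disjoint, so all but countably many are single points. For such an $r$, every point of the sphere maximizes $D_p$ on the corresponding ball. This contradicts rotundity. Lemma 2.7 is now available.

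Third, we verify (H3). Let $p\ne m$ and $m\in(p,q)$. The ball with centre $m$ through $q$ is the closure of $\{D_m<D_m(q)\}$. By (2.2), $q$ maximizes $D_p$ on this ball. Rotundity gives uniqueness.

For existence, take a closed coordinate ball $K$ centred at $m$ and missing $p$. By Lemma 2.7(ii), $\gamma(p,v,t)\to v$ uniformly on $K$ as $t\uparrow1$. For $t<1$ sufficiently near $1$, Brouwer's theorem, applied in the chart to $v\mapsto v-\gamma(p,v,t)+m$, gives $v\in K$ with $\gamma(p,v,t)=m$. Thus $m\in(p,v)$. We have shown that every nondegenerate segment can be prolonged.

Given $y\ne m$, choose $q$ maximizing $D_m$ on the compact set
$$\{q:m\in[p,q],\ D_m(q)\le D_m(y)\}.$$
If $D_m(q)<D_m(y)$, a short prolongation of $[p,q]$ beyond $q$ contradicts maximality. So $q$ lies on the required sphere.

Next, we verify (H4) and identify the topology. This step uses only (H1)–(H3) and the assumptions on $X$. On a line, $D_m$ takes each value at most twice. Hence $X$ is not a line, and contains noncollinear points $a,b,c$.

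The map $(D_a,D_b,D_c):X\to\mathbb R^3$ is not injective. Otherwise, invariance of domain would give $n=3$ and an open image, although $D_a$ attains its minimum. So some bisector contains $a,b,c$, and Theorem 3.1 applies.

Polytopes of $\Omega$ embed in $X$, so $\dim\Omega\le n$. Also, $X$ is a countable union of these compact polytopes. By Baire's theorem one of them has interior in $X$, so $\dim\Omega=n$. The continuous bijection $\Omega\to X$ is a homeomorphism by invariance of domain. A differentiable convex function on $\Omega$ is $C^1$, and (ii) follows.

Finally, assume (ii). Let $p\ne m$, and consider a ball with centre $m$ and positive radius. It is compact, so its sphere contains a point $q$ with $m\in(p,q)$. If $v\ne q$ lies in the ball, then $L_q-L_v$ is positive at $q$ and nonpositive at $m$. It is therefore negative at $p$, which means $D_p(v)<D_p(q)$. So $D$ is rotund.

Let $K$ be a cut and $w\notin K$. Exhaust $K$ by increasing compact convex sets, and apply Lemma 2.5 to each. The resulting projections stay in one compact ball. A cluster point $w'\in K$ satisfies
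$$D_h(z,w')+D_h(w',w)\le D_h(z,w),\qquad z\in K.$$
Define $Tw=w'$ outside $K$, and $Tw=w$ on $K$. This mapping proves (F). □

**Theorem 3.3.** *Let $X$ be a connected topological manifold without boundary, of dimension $n\ge3$. Let $D$ be a symmetric divergence on $X$ with compact balls. Then $D$ is rotund and satisfies (F) if and only if $X$ can be identified homeomorphically with Euclidean or hyperbolic $n$-space so that*
$$D=\psi\circ d,$$
*where $d$ is the distance of that space and $\psi$ is strictly increasing.*

**Proof.** The Euclidean distance is equivalent to $D_h$ with $h(z)=|z|^2$. In the Klein model of hyperbolic space, $h(z)=-\sqrt{1-|z|^2}$ gives
$$D_h(z,x)=\sqrt{1-|z|^2}\,\big(\cosh d(z,x)-1\big).$$
So sufficiency follows from Theorem 3.2. For necessity, take $\Omega$ and $h$ from that theorem, and put $\Sigma=\{L_x:x\in\Omega\}\subset\mathcal A$.

First, we show that $L$ maps spheres onto ellipsoids. A sphere of positive radius with centre $p$ has the form $S=\{x:L_x(p)=c\}$. Put
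$$P=\{L\in\mathcal A:L(p)=c\},\qquad K=\{L\in P:L\le h\text{ on }\Omega\}.$$
The set $K$ is compact and convex. For $x\in S$, evaluation at $x$ has its unique maximum on $K$ at $L_x$. Since $L(S)$ is a topological $(n-1)$-sphere, $K$ is an $n$-dimensional body with boundary $L(S)$.

The vectors $x-p$, $x\in S$, cover all directions. Hence $K$ is smooth, with outer normal $x-p$ at $L_x$. A direction in $P$ is a nonzero affine function $a$ vanishing at $p$. Its shadow boundary is therefore $L(S\cap\{a=0\})$.

For $q\in S$, let $q'\in S$ be the opposite point through $p$. The gradient of $a_{q'q}$ is a continuous odd function of $q$, so it takes every unit value. Thus $\{a=0\}\cap\Omega=H(q,q')$ for some $q$. Choose $x_0\in S\cap H(q,q')$, and put
$$\Gamma=\{x\in S:L_x(q)=L_{x_0}(q)\}.$$
Since $x_0\ne q,q'$, the set $L(\Gamma)$ is a section of $\partial K$ by a hyperplane meeting the interior of $K$. So $\Gamma$ is an $(n-2)$-sphere.

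For $x\in\Gamma$, the function $L_x-L_{x_0}$ vanishes at $p$ and $q$, hence also at $q'$. Symmetry of $D$ now gives
$$D(x,q)=D(x_0,q)=D(x_0,q')=D(x,q').$$
Thus $\Gamma$ is contained in the $(n-2)$-sphere $S\cap H(q,q')$, and equals it. All shadow boundaries lie in hyperplanes, and $K$ is an ellipsoid by Lemma 2.4.

Second, we show that $\Sigma$ lies on a quadric. For spheres $S_i$, write $P_i=\{\lambda_i=0\}$ for the corresponding hyperplanes, with $\lambda_i$ affine. Let $Q_i$ be a quadratic equation of $L(S_i)$ in $P_i$. We use the fact that an ellipsoid of positive dimension determines its quadratic equation, in its affine hull, up to a factor.

Take noncollinear points $p_1,p_2,y$, and let $S_i$ be the sphere with centre $p_i$ through $y$. These spheres cross, by observation (c) in Lemma 2.10. By (H1), some point $y_0$ lies strictly inside both. The set $L(S_1\cap S_2)$ is an ellipsoid spanning $P_1\cap P_2$, so we may scale $Q_1,Q_2$ to agree on $P_1\cap P_2$. Extend them to a quadratic polynomial $Q$ on $\mathcal A$. After adding a multiple of $\lambda_1\lambda_2$, we have $Q(L_{y_0})=0$.

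Let $x$ lie outside both balls. Take a sphere $S_3$ through $y_0$ and $x$ whose centre is off the line $p_1p_2$. It crosses $S_1$ and $S_2$. Hence $Q=\mu_iQ_3$ on $P_3\cap P_i$ for constants $\mu_1,\mu_2$. The space $P_1\cap P_2\cap P_3$ has dimension $n-2\ge1$, so $Q_3$ does not vanish identically on it. Thus $\mu_1=\mu_2$, and
$$Q-\mu_1Q_3=\nu\lambda_1\lambda_2\quad\text{on }P_3$$
for a constant $\nu$. Evaluation at $L_{y_0}$ gives $\nu=0$, and so $Q(L_x)=0$.

Every point of $\Omega$ lies on a sphere that passes outside the first two balls. The polynomial $Q$ vanishes on an open part of the corresponding ellipsoid, hence on all of it. Therefore $Q=0$ on $\Sigma$.

Finally, we identify the geometry. On each hyperplane $P$ as above, $Q$ is a nonzero multiple of the equation of its ellipsoid. Indeed, if $Q$ vanished on $P$, then $\Sigma$ would lie in two hyperplanes, whereas its ellipsoids span infinitely many.

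So the quadratic part $A$ of $Q$ is definite on each space $\mathcal A_p=\{a:a(p)=0\}$. These spaces meet pairwise nontrivially, so we may assume that the sign is always positive. For $p\ne z$, the restriction of $dQ(L_z)$ to $\mathcal A_p$ is an outer normal of an ellipsoid, hence a positive multiple of evaluation at $z$. Varying $p$ shows that $dQ(L_z)a=\mu(z)a(z)$ for all $a\in\mathcal A$, with $\mu(z)>0$. Expanding $Q(L_x)=0$ about $L_z$ gives
$$A(L_x-L_z)=\mu(z)D_h(z,x). \tag{3.1}$$

There are three cases.

- If $A$ is singular, it makes $\mathcal A/\ker A$ a Euclidean $n$-space.
- If $A$ is positive definite, $\Sigma$ lies on a round $n$-sphere.
- Otherwise $A$ has signature $(n,1)$. The tangent hyperplanes $\mathcal A_z$ are spacelike, so the connected set $\Sigma$ lies on one sheet of a two-sheeted hyperboloid.

In each case, (3.1) gives a continuous injection of $\Omega$ onto an open subset $U$ of a Euclidean, spherical or hyperbolic space $(M,d)$, under which $D$ is equivalent to $d$.

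Each $D$-sphere of positive radius is a topological $(n-1)$-sphere inside a metric sphere of $M$, and so fills it. Hence $U$ is either $M$ or an open metric ball about each of its points. A ball other than $M$ has only one centre. Thus $U=M$, and the spherical case is excluded because $\Omega$ is not compact.

Write $D(z,x)=\psi_z(d(z,x))$ with $\psi_z$ strictly increasing. Symmetry gives $\psi_z(r)=\psi_x(r)$ whenever $d(z,x)=r$. For $r>0$, any two points of $M$ are joined by a finite chain of steps of length exactly $r$. So $\psi_z$ does not depend on $z$. □

**Corollary 3.4.** *A Hadamard manifold $M$ of dimension at least three carries a divergence with compact balls and geodesically convex cuts if and only if it has constant sectional curvature.*

**Proof.** In constant curvature, the Riemannian distance has these properties. Conversely, let $D$ be such a divergence. Construct $\pi$ as in Lemma 2.7(iii), using geodesic interpolation. Since cuts are convex, Lemma 2.6 applies. It gives (H1) and shows that $[p,q]$ is the geodesic segment. By (2.1), $D_p$ increases strictly along geodesic rays from $p$. These rays leave every compact ball, so (H2) and (H3) hold.

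As in the proof of Theorem 3.2, $M$ is homeomorphic to an open convex set whose chords are the geodesics. Any two geodesics through a point $o$ therefore lie in a flat $F$ that is a closed topological surface in $M$.

The set $\exp_o^{-1}(F)$ is closed and invariant under scalar multiplication. With $u,v$ it contains $(u+v)/2$: apply $t^{-1}\exp_o^{-1}$ to the midpoint of $\exp_o(tu)$ and $\exp_o(tv)$, and let $t\to0$. It is therefore a two-dimensional subspace. So every tangent plane is tangent to a totally geodesic surface. In dimension at least three, this forces constant curvature by Cartan's theorem on the axiom of planes [23]. □

## 4. Examples

The first example shows that the coordinates produced by Theorem 3.1 need not be the given ones. The second shows that rotundity is needed in Theorem 3.2.

**Example 1.** Let $E$ be uniformly convex and uniformly smooth, of dimension at least three. By Theorem 3.1, $\phi$ satisfies (H1)–(H4), with $h=\|\cdot\|^2$. Consider instead $D(z,x)=\phi(x,z)$.

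**Conclusion 4.1.** *The divergence $D$ satisfies (H1)–(H4). Its segments are the curves $J^{-1}(\alpha Jp+(1-\alpha)Jq)$, $0\le\alpha\le1$, which need not be straight.*

**Proof.** The mapping $J$ is a homeomorphism onto $E^*$, and $D(z,x)=\phi_*(Jz,Jx)$, where $\phi_*$ is Alber's functional on $E^*$. Apply Theorem 3.1 in $E^*$. In $\ell_4^3$, the point $J^{-1}((Je_1+Je_2)/2)$ equals $2^{-1/2}(e_1+e_2)$, which is not on the straight segment from $e_1$ to $e_2$. □

These are the curves along which the averaging steps of [7] are taken.

**Example 2.** For $n\ge3$, let
$$X=\Big\{x\in\mathbb R^{n+1}:\sum_{i=0}^nx_i=0\Big\},\qquad D(z,x)=\max_i(z_i-x_i).$$
This is the asymmetric tropical distance, whose Voronoi regions are known to be tropically convex [24]. It is a divergence with compact balls, and it satisfies the triangle inequality.

**Conclusion 4.2.** *The divergence $D$ satisfies (F).*

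**Proof.** Let $w\notin C(y,x)$, and put $\delta=D(w,y)-D(w,x)>0$. Choose $j$ with $w_j-y_j=D(w,y)$. For $z\in C(y,x)$,
$$z_j-y_j\le D(z,x)\le D(z,w)+D(w,x),$$
and hence $z_j-w_j\le D(z,w)-\delta$. Put
$$Tw=w+\frac{\delta}{n+1}(1,\dots,1)-\delta e_j.$$
Then $D(z,Tw)\le D(z,w)-\delta/(n+1)$ for every $z\in C(y,x)$. Extend $T$ by the identity on the cut. □

**Conclusion 4.3.** *There are no convex coordinates in which $D$ is equivalent to a Bregman distance.*

**Proof.** The bisector $H(0,e_1-e_2)$ contains the nonempty open set $\{z\in X:z_0>1+\max_{i\ge1}z_i\}$. Bisectors of a Bregman distance are nowhere dense, and homeomorphisms preserve this property. □
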